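# Asymptotic Properties of Convex Functions and a Sharp Convergence Condition for the Two-Block Proximal Gauss–Seidel Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gauss–Seidel method with nonincreasing proximal weights $c_k$, applied to the sum of a convex function with Lipschitz gradient and a block-separable closed convex function. No assumption is made on the level sets or on stationary sequences. For two blocks, the smaller of dimension $n\ge2$, we prove that the values converge to the infimum for every such function if and only if
$$\sum_k c_k^{\,n/(2n+4)}/k=+\infty .$$
The condition is sufficient for any number of blocks, $n$ being then the codimension of the largest block. We also show that the classical method ($c_k=0$) is always minimizing only when there are two blocks and one is scalar. In particular, exact cyclic coordinate descent can fail to minimize a convex function on $\mathbb R^3$ that has a Lipschitz gradient and attains its minimum. The exponent comes from a packing inequality, which also gives a sharp restriction on the nonminimizing stationary sequences of closed proper convex functions.

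**Key Words.** Convex analysis, Gauss–Seidel methods, proximal regularization, stationary sequences, unbounded level sets.

## 1. Introduction

Dual functionals arising in decomposition often have unbounded level sets. A descent method can then drive the subgradients to zero while the values stay above the infimum. Auslender (Ref. 1) overcame this difficulty for the Gauss–Seidel method with two devices. He added a proximal term of constant weight to each block minimization, and he assumed that the function is asymptotically well behaved, a notion due to Auslender and Crouzeix (Ref. 2). His stated aim was to find minimal conditions for convergence. We ask how much of these two devices is needed.

The later work known to us does not answer this question. General convergence theorems for the proximal method concern cluster points or bounded sequences (Refs. 3–4). The complexity bounds of Refs. 5–6 involve the radius of a level set, and Ref. 7 develops computer-assisted worst-case bounds for a given number of sweeps. Luo and Tseng (Ref. 8) and Boyle and Dykstra (Ref. 9) allow unbounded level sets, but rely on a special form of the function. On the negative side, the cycling example of Powell (Ref. 10) is nonconvex. In the convex example of Bolte and Pauwels (Ref. 11), the iterates do not converge, but the values do converge to the minimum.

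We assume throughout that the weights are nonincreasing and that the coupling term has a globally Lipschitz gradient. In this setting, either of Auslender's devices suffices alone, but in general one cannot dispense with both. For two blocks of dimension at least two, we determine exactly which weights make the asymptotic assumption unnecessary. For example, the weights $c_k=(\log(k+1))^{-a}$, $a\ge 0$, do so if and only if
$$a\le 2+4/n,$$
where $n$ is the dimension of the smaller block. Weights that decay like a power of $k$ are therefore too small. This contrasts with the proximal point method, which is minimizing for all bounded positive weights (Ref. 12).

Section 2 describes the algorithm. In Section 3, we prove a packing inequality, deduce an asymptotic property of all closed proper convex functions, and construct a polygon showing that it is sharp. Section 4 contains the main theorem and an application to the Fenchel dual. Section 5 treats the classical method. Our terminology is that of Rockafellar (Ref. 13).

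## 2. Preliminaries

**2.1. The Problem and the Algorithm.** Let $m\ge2$, let $n_1,\dots,n_m$ be positive integers with sum $N$, and set
$$h(y)=h_0(y)+\sum_{i=1}^m h_i(y_i),\qquad y=(y_1,\dots,y_m),\quad y_i\in\mathbb R^{n_i}.$$
Our only assumption on $h$ is the following:

(H) $h_0:\mathbb R^N\to\mathbb R$ is convex, $\nabla h_0$ is Lipschitz with some constant $L>0$, and $h_1,\dots,h_m$ are closed proper convex functions.

Reference 1 requires the Lipschitz property only on level sets. Its first two dual problems satisfy (H) under the strong convexity assumptions made there; the $\log x$ entropy dual does not.

**Algorithm 2.1.** Fix weights $c_1\ge c_2\ge\dots\ge0$ and $y^0\in\operatorname{dom}h$. In sweep $k\ge1$, for $i=1,\dots,m$, let $y_i^k$ minimize
$$v\mapsto h(y_1^k,\dots,y_{i-1}^k,v,y_{i+1}^{k-1},\dots,y_m^{k-1})+(c_k/2)\|v-y_i^{k-1}\|^2 .$$

If $c_k>0$, each subproblem has exactly one solution. If $c_k=0$, speaking of a generated sequence presupposes that the minima are attained. The choice $c_k\equiv1$ is Auslender's method, and $c_k\equiv0$ is the classical one.

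A sequence is *minimizing* if $h(y^k)\to\inf h$, where the infimum may be $-\infty$. It is *stationary* if it admits subgradients tending to zero. As in Ref. 1, $\mathscr F_1$ is the class of closed proper convex functions for which every stationary sequence with values bounded above is minimizing. Convex functions outside this class are well known (Refs. 2 and 14).

For $n\ge1$, set $\theta_n=n/(2n+4)$ and consider the condition

(S$_n$) $\quad\sum_{k\ge1}c_k^{\theta_n}/k=+\infty$.

We write $B=256$ and $\sigma_j=c_{B^j}$. Since the weights are monotone, (S$_n$) is equivalent to $\sum_j\sigma_j^{\theta_n}=+\infty$.

**2.2. Two Lemmas.** The first lemma measures descent by the variation of the gradient, as is done for exact block minimization in Ref. 6.

**Lemma 2.1.** Assume (H), and fix a block $p$. Let $z^k$ be the point reached in sweep $k$ just after the update of block $p$, and set $\delta_k=h(z^{k-1})-h(z^k)$ for $k\ge2$. There exist a constant $\kappa\ge1$ and subgradients $u^k\in\partial h(z^k)$ such that
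$$c_k\|z^k-z^{k-1}\|^2\le\delta_k,\qquad \|u^k\|^2\le\kappa\delta_k,\qquad \|u_p^k\|^2\le c_k\delta_k. \tag{1}$$

**Proof.** Between $z^{k-1}$ and $z^k$, each block is updated once, and block $p$ comes last. Suppose that the update of block $i$ leads from $w^-$ to $w^+$, with displacement $d_i$ and weight $c\in\{c_{k-1},c_k\}$. Set $e_i=\nabla h_0(w^+)-\nabla h_0(w^-)$. By optimality,
$$s_i=-\nabla_ih_0(w^+)-c\,d_i\in\partial h_i(z_i^k).$$
Assumption (H) gives the standard inequality
$$h_0(w^-)\ge h_0(w^+)-\langle\nabla_ih_0(w^+),d_i\rangle+\|e_i\|^2/(2L).$$
Adding the subgradient inequality for $s_i$, we obtain
$$h(w^-)-h(w^+)\ge c\|d_i\|^2+\|e_i\|^2/(2L).$$
The left sides add up to $\delta_k$, which proves the first inequality in (1). Define $u_i^k=\nabla_ih_0(z^k)+s_i$. Then $u^k\in\partial h(z^k)$, $u_p^k=-c_kd_p$, and
$$\|u_i^k\|\le\sum_l\|e_l\|+c\|d_i\|\le\big(\sqrt{2Lm}+\sqrt{c_1}\big)\sqrt{\delta_k}.$$
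The other two inequalities follow. □

Suppose that the generated sequence is not minimizing. Then $h(z^k)$ decreases to a finite limit larger than $\inf h$. After a translation, $h(0)\le\lim h(z^k)-\eta$ for some $\eta>0$. Hence
$$\sum_k\delta_k<+\infty,\qquad \langle u^k,z^k\rangle\ge\eta,\qquad \langle u^k,z^l\rangle\le\langle u^k,z^k\rangle\quad\text{for }l>k. \tag{2}$$

**Remark 2.1.** By (1) and (2), a nonminimizing sequence $\{z^k\}$ is stationary. Thus, if $h\in\mathscr F_1$ satisfies (H), the algorithm is minimizing for all weights, including zero weights.

For a finite convex function $F$ and $\tau>0$, denote the Moreau envelope by
$$F_\tau(y)=\min_w\big\{F(w)+\|w-y\|^2/(2\tau)\big\}.$$
It is convex and has a Lipschitz gradient. This gradient is bounded if $F$ is Lipschitz.

**Lemma 2.2.** Let $\Phi,\Psi$ be finite convex functions, and let $F(x,x')=\max\{\Phi(x),\Psi(x')\}$. If $v\in\partial\Psi(x')$ and $\Phi(x)\le\Psi(x')-\tau\|v\|^2$, then $\nabla_xF_\tau(x,x')=0$.

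**Proof.** Let $w$ attain the minimum defining $\Psi_\tau(x')$. Monotonicity of $\partial\Psi$ gives $\|w-x'\|\le\tau\|v\|$, so that
$$\Psi(w)\ge\Psi(x')-\tau\|v\|^2\ge\Phi(x).$$
Using the trial point $(x,w)$, we get $F_\tau(x,x')\le\Psi_\tau(x')$. Since $F_\tau(\cdot,x')\ge\Psi_\tau(x')$ everywhere, $x$ minimizes $F_\tau(\cdot,x')$. □

## 3. Asymptotic Behavior of an Arbitrary Convex Function

**3.1. A Packing Inequality.** The next proof counts disjoint caps. The idea comes from the approximation of convex bodies by polytopes (Refs. 15–16).

**Proposition 3.1.** Let $\xi_j,\nu_j\in\mathbb R^n$ have norm at most 1. Suppose that
$$a_j=\langle\nu_j,\xi_j\rangle>0,\qquad \langle\nu_j,\xi_l\rangle\le a_j/2\quad\text{for }l>j.$$
Then $\sum_ja_j^{n/2}$ is bounded by a constant depending only on $n$.

**Proof.** Set $\zeta_j=\xi_j/\|\xi_j\|_\infty$. Divide the indices into classes according to a facet of $[-1,1]^n$ containing $\zeta_j$, and to the number $t\in\{(2/3)^s:s=0,1,\dots\}$ with $2t/3<\|\xi_j\|_\infty\le t$. Set $b_j=a_j/(4t)$, so that $b_j\le\sqrt n$. For $j<l$ in one class,
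$$\langle\nu_j,\zeta_j-\zeta_l\rangle\ge a_j/t-3a_j/(4t)=b_j .$$
It suffices to bound $\sum b_j^{n/2}$ over each class by a constant depending only on $n$, since the numbers $t^{n/2}$ form a geometric series.

If $n=1$, a class has at most one element. If $n\ge2$, identify the facet with $[-1,1]^{n-1}$. Projecting and normalizing $\nu_j$ gives a unit vector $\hat\nu_j\in\mathbb R^{n-1}$ with $\langle\hat\nu_j,\zeta_j-\zeta_l\rangle\ge b_j$ for all later $l$ in the class. If there is no later index, take any unit vector. Consider the caps
$$K_j=\{w\in\mathbb R^{n-1}:\ \|w-\zeta_j\|\le\sqrt n,\ \ \langle\hat\nu_j,w-\zeta_j\rangle>\sqrt n-b_j\}.$$
For $l>j$ and $w\in K_l$, we have $\langle\hat\nu_j,w-\zeta_j\rangle\le\sqrt n-b_j$. So the caps are disjoint, and they lie in a ball of radius $2\sqrt n$. The closure of $K_j$ contains a cone of height $b_j$ over an $(n-2)$-dimensional ball of radius $\sqrt{b_j}$. Its volume is therefore at least a constant times $b_j^{n/2}$. □

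Let $f$ be closed proper convex on $\mathbb R^n$, and let $\inf f<\lambda\le M<+\infty$. Set
$$\mu(R)=\inf\{\|u\|:\ u\in\partial f(x),\ \|x\|\le R,\ \lambda\le f(x)\le M\},$$
with $\inf\varnothing=+\infty$. Membership in $\mathscr F_1$ means that $\mu$ is bounded away from zero for all $\lambda$ and $M$. For a general $f$, the subgradient inequality bounds $R\mu(R)$ away from zero for large $R$. More is true.

**Theorem 3.1.** For every such $f,\lambda,M$,
$$\sum_{j\ge0}\big(2^j\mu(2^j)\big)^{-n/2}<+\infty .$$

**Proof.** Choose $\bar x$ and $\eta>0$ with $f(\bar x)\le\lambda-\eta$. Each pair $(x,u)$ in the definition of $\mu$ satisfies $\langle u,x-\bar x\rangle\ge\eta$, so $\mu>0$. For $2^j\ge\|\bar x\|$ and $\mu(2^j)$ finite, choose such a pair with $\|x_j\|\le2^j$ and $\|u_j\|\le2\mu(2^j)$. Then
$$\langle u_j,x_l-\bar x\rangle\le\langle u_j,x_j-\bar x\rangle+M-\lambda\le2^{q-1}\langle u_j,x_j-\bar x\rangle$$
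for a fixed integer $q\ge1$. Along each residue class modulo $q$, Proposition 3.1 applies to $\xi_j=(x_j-\bar x)/2^{j+1}$ and $\nu_j=u_j/\|u_j\|$. Here $a_j\ge\eta/(2^{j+2}\mu(2^j))$, which proves the claim. □

**3.2. An Extremal Polygon.** We now prove a converse. The construction proceeds in layers, in the spirit of the planar counterexample to the Kurdyka–Łojasiewicz inequality in Ref. 17.

**Proposition 3.2.** Let $n\ge2$. Let $1\ge\rho_0\ge\rho_1\ge\dots>0$ with $\sum\rho_j^n<+\infty$, and let $R_{j+1}\ge16R_j>0$. There exist $X_j,g_j\in\mathbb R^n$ and a constant $C$ such that:

(a) every coordinate of $X_j$ lies in $[0.9R_j,\,1.1R_j]$;

(b) $\langle g_j,X_l\rangle\le1$ for all $l$, with equality for $l=j$ and $l=j+1$;

(c) $\|g_j\|\le C/(\rho_j^2R_j)$;

(d) the first coordinate of $g_j$ is at most $-\|g_j\|/2$, and the others are nonnegative.

**Proof.**

(i) *Layers.* A layer of mesh $r=2^{-s}$ is a path that visits each point of the grid $\{0,r,\dots,1\}^{n-2}$ once, by steps of length $r$, and goes from a corner to a corner. Such a path exists from any corner: by induction on the dimension, traverse successive slices alternately forward and backward. For $n=2$, a layer is a single point.

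We concatenate layers into a sequence $\omega_0,\omega_1,\dots$, and write $r_j$ for the mesh of the layer containing the index $j$. The first mesh is 1. If $j$ ends a layer, the next layer starts at $\omega_{j+1}=\omega_j$. Its mesh is $r_j/2$ if $\rho_j\le r_j/2$, and $r_j$ otherwise. Thus
$$\rho_j\le r_j\le1,\qquad r_{j+1}\ge r_j/2 .$$

Set $H_0=0$. Set $H_{j+1}=H_j+r_j^2$ if $j$ ends a layer, and $H_{j+1}=H_j$ otherwise. This sequence is bounded. Indeed, the layers followed by a halving contribute at most $4/3$. Any other layer, of mesh $r$, has at least $r^{2-n}$ indices, all with $\rho_j>r/2$. Its contribution $r^2$ is thus at most $2^n\sum\rho_j^n$, the sum being taken over that layer.

(ii) *Separating functions.* Set $\xi_l=(\omega_l,\|\omega_l\|^2+H_l)\in\mathbb R^{n-2}\times\mathbb R$ and $v_j=(3\omega_j+\omega_{j+1})/4$. Define the affine function
$$b_j(\omega,z)=z-2\langle v_j,\omega\rangle+\|v_j\|^2-\|\omega_j-v_j\|^2-H_j .$$
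Then
$$b_j(\xi_l)=\|\omega_l-v_j\|^2-\|\omega_j-v_j\|^2+H_l-H_j .$$
In particular, $b_j(\xi_j)=0$. The number $\beta_j=b_j(\xi_{j+1})$ equals $r_j^2$ if $j$ ends a layer, and $r_j^2/2$ otherwise. We claim that
$$b_j(\xi_l)\ge\tfrac54\beta_j\quad(l\ge j+2),\qquad b_j(\xi_l)\ge-3\cdot4^{j-l}\beta_j\quad(l<j). \tag{3}$$

Let $l\ge j+2$, and suppose first that $j$ does not end a layer. If $l$ is in the layer of $j$, then $\|\omega_l-v_j\|^2\ge17r_j^2/16$. Otherwise, $H_l-H_j\ge r_j^2$. In both cases, $b_j(\xi_l)\ge15r_j^2/16\ge 5\beta_j/4$.

If $j$ ends a layer, then $v_j=\omega_j=\omega_{j+1}$, and one of the numbers $\|\omega_l-v_j\|^2$ and $H_l-H_{j+1}$ is at least $r_{j+1}^2$. Hence $b_j(\xi_l)\ge r_j^2+r_{j+1}^2\ge5\beta_j/4$.

For $l<j$, we use $r_i\le2^{j-i}r_j$ to obtain
$$b_j(\xi_l)\ge-r_j^2/16-\sum_{i=l}^{j-1}r_i^2\ge-\tfrac43\,4^{j-l}r_j^2 .$$
This proves (3).

Now set
$$\gamma_j=(1/R_j-1/R_{j+1})/\beta_j,\qquad A_j=1/R_j-\gamma_jb_j .$$
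Then $A_j(\xi_l)=1/R_l$ for $l=j,j+1$. Since $15/(16R_j)\le\gamma_j\beta_j\le1/R_j$, the inequalities (3) give $A_j(\xi_l)<0$ for $l\ge j+2$, and
$$A_j(\xi_l)\le(1+3\cdot4^{j-l})/R_j\le16^{j-l}/R_j\le1/R_l\qquad\text{for }l<j.$$
Moreover,
$$A_j(\omega,z)=\gamma_j\big(\alpha_j+2\langle v_j,\omega\rangle-z\big),$$
where $\{\alpha_j\}$ is bounded and $0<\gamma_j\le2/(\rho_j^2R_j)$.

(iii) *Passage to $\mathbb R^n$.* Let $e=(1,\dots,1)$, and let $\nu$ be the unit vector in the direction $(1-n,1,\dots,1)$. Let $V$ be a linear isometry of $\mathbb R^{n-2}$ onto $\{e,\nu\}^\perp$. For $\varepsilon>0$, set
$$X_l=R_l\big(e+\varepsilon V\omega_l-\varepsilon^2(\|\omega_l\|^2+H_l)\nu\big),$$
$$g_j=\gamma_j\varepsilon^{-2}\big(\nu+2\varepsilon Vv_j+\varepsilon^2\alpha_je/n\big).$$
Then $\langle g_j,X_l\rangle=R_lA_j(\xi_l)$, which gives (b). The sequences $\omega_l,H_l,v_j,\alpha_j$ are bounded, and the first coordinate of $\nu$ is at most $-1/\sqrt2$. Hence (a), (c), and (d) hold for a sufficiently small fixed $\varepsilon$. □

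**Remark 3.1.** The function
$$\varphi(x)=\max\Big\{0,\ \sup_j\langle g_j,x\rangle\Big\} \tag{4}$$
has minimum 0. It equals 1 on each segment $[X_j,X_{j+1}]$, where it has the subgradient $g_j$. Take $R_j=16^j$, and choose $\rho_j$ so that $\sum\rho_j^s$ converges for $s=n$ and diverges for every $s<n$. With $f=\varphi$ and $\lambda=M=1$, we see that the exponent $n/2$ in Theorem 3.1 cannot be lowered for any $n\ge2$.

## 4. The Proximal Gauss–Seidel Method

**4.1. Sufficiency.** After a block is updated, the corresponding part of the subgradient is very small. This allows us to remove the largest block from the dimension count.

**Theorem 4.1.** Let $n=N-\max_in_i$. Under (H) and (S$_n$), every sequence generated by Algorithm 2.1 is minimizing.

**Proof.** By (S$_n$), all weights are positive. Apply Lemma 2.1 to a largest block $p$. Suppose that the sequence is not minimizing, so that (2) holds.

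(i) For $j\ge1$, set $I_j=\{k:B^{j-1}<k\le B^j\}$ and
$$\Delta_j=2^{-j}+\sum_{i=1}^j2^{i-j}\sum_{k\in I_i}\delta_k .$$
The sequence $\{\Delta_j\}$ is positive and summable, and $\Delta_{j+1}\ge\Delta_j/2$. By (1) and the Cauchy–Schwarz inequality,
$$\sum_{k\in I_j}\|z^k-z^{k-1}\|\le16^j\sqrt{\Delta_j/\sigma_j}.$$
The right side grows by a factor of at least 8 from $j$ to $j+1$. Hence there is a constant $C_1$ such that
$$\|z^k\|\le R_j:=C_116^j\sqrt{\Delta_j/\sigma_j}\quad(k\in I_j),\qquad R_{j+1}\ge8R_j .$$

(ii) Choose $k_j\in I_j$ with $\delta_{k_j}\le2\Delta_j/B^j$, and set
$$\xi_j=z^{k_j}/R_j,\qquad \nu_j=16^ju^{k_j}/\sqrt{2\kappa\Delta_j}.$$
Both vectors have norm at most 1. By (1), block $p$ of $\nu_j$ has norm at most $\sqrt{\sigma_{j-1}}$. By (2), for some $C_2>0$,
$$b_j:=\langle\nu_j,\xi_j\rangle\ge C_2\sqrt{\sigma_j}/\Delta_j,\qquad \langle\nu_j,\xi_l\rangle\le b_j/8\quad(l>j).$$

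Let $J=\{j:\sigma_j\ge\sigma_{j-1}/2\}$. Since $\Delta_j\to0$, all large $j\in J$ satisfy $\sqrt{\sigma_{j-1}}\le b_j/8$. Delete block $p$ from $\xi_j$ and $\nu_j$ to obtain $\xi_j',\nu_j'\in\mathbb R^n$. For these $j$ and for $l>j$,
$$\langle\nu_j',\xi_j'\rangle\ge7b_j/8,\qquad \langle\nu_j',\xi_l'\rangle\le b_j/4 .$$
Proposition 3.1 now gives
$$\sum_{j\in J}\big(\sqrt{\sigma_j}/\Delta_j\big)^{n/2}<+\infty .$$

(iii) We have
$$\sigma_j^{\theta_n}=\Big[\big(\sqrt{\sigma_j}/\Delta_j\big)^{n/2}\Big]^{2/(n+2)}\Delta_j^{\,n/(n+2)}\le\big(\sqrt{\sigma_j}/\Delta_j\big)^{n/2}+\Delta_j .$$
Thus $\sum_{j\in J}\sigma_j^{\theta_n}$ is finite. Along the indices outside $J$, the numbers $\sigma_j$ decrease geometrically, so the sum over those indices is also finite. This contradicts (S$_n$). □

**4.2. Necessity.** In the next construction, two groups of variables move in turn along the polygon of Proposition 3.2. The group at rest holds the value of a smoothed maximum above 1, while a weak separable term pushes the other group forward.

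**Theorem 4.2.** Let $n\ge2$, and suppose that, for some $p$,
$$n_1+\dots+n_p\ge n,\qquad n_{p+1}+\dots+n_m\ge n .$$
If (S$_n$) fails, there exist a convex function $h:\mathbb R^N\to\mathbb R$ with Lipschitz gradient and a sequence generated by Algorithm 2.1 such that $h$ attains its minimum 0, while $h(y^k)\ge1/2$ for all $k$.

**Proof.** Select $n$ coordinates in each of the two groups of blocks. List them in block order as $x\in\mathbb R^n$ and $x'\in\mathbb R^n$. The function will not depend on the other coordinates, which stay fixed.

(i) *The trajectory.* Set $c_*=\max\{1,c_1\}$, $\rho_0=1$, and
$$\rho_j=\max\big\{(\sigma_j/c_*)^{1/(2n+4)},\ 2^{-2/(n+4)}\rho_{j-1}\big\},\qquad R_j=16^j\rho_j^{-(n+4)/2}.$$
Then $\{\rho_j\}$ is nonincreasing and $16\le R_{j+1}/R_j\le32$. We have $\rho_j^n\le\sigma_j^{\theta_n}+2^{-2n/(n+4)}\rho_{j-1}^n$, so the failure of (S$_n$) implies $\sum\rho_j^n<+\infty$. Take $X_j,g_j$ from Proposition 3.2.

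Stage $j\ge0$ consists of the $255B^j$ sweeps with $B^j\le k<B^{j+1}$. Set $x^0=X_0$ and, for $k$ in stage $j$,
$$d^k=\frac{X_{j+1}-X_j}{255B^j},\qquad x^k=x^{k-1}+d^k,\qquad w_k=\frac{\rho_j^n}{B^j}=\frac1{(\rho_j^2R_j)^2}.$$
Both $x^{k-1}$ and $x^k$ lie on $[X_j,X_{j+1}]$. By (a), the coordinates of $X_{j+1}-X_j$ lie in $[0.8R_{j+1},1.1R_{j+1}]$. Consequently,
$$0<d_i^k/22\le d_i^{k+1}\le d_i^k,\qquad x_i^k\to+\infty . \tag{5}$$
In stage $j$, we have $c_k\le c_*\rho_j^{2n+4}$. That stage therefore contributes $O(\rho_j^n)$ to each of the following sums:
$$\sum_kw_k<+\infty,\qquad \sum_kc_k\|d^k\|^2<+\infty . \tag{6}$$

(ii) *The separable term.* For $i=1,\dots,n$, define a continuous function $\psi_i'$ by
$$\psi_i'(x_i^k)=-c_kd_i^k,\qquad k\ge1, \tag{7}$$
taking it affine between these points and constant to the left of $x_i^1$. By (5), it is nonpositive, nondecreasing, bounded, and Lipschitz with constant $22c_1$. By (6), it is integrable near $+\infty$. Let $\psi_i$ be its primitive vanishing at $+\infty$, and set $\psi(x)=\sum_i\psi_i(x_i)$. This function is convex and nonnegative.

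(iii) *The coupling term.* Set $\lambda_k=2\sum_{l>k}w_l$. Let $\chi$ and $\tilde\chi$ be the piecewise affine functions on $\mathbb R$ that interpolate
$$\chi(x_1^k)=\lambda_k,\qquad \tilde\chi(x_1^k)=\lambda_k-w_{k+1},\qquad k\ge0,$$
with their first pieces extended to the left. Their slopes on $[x_1^{k-1},x_1^k]$ are $-2w_k/d_1^k$ and $-(w_k+w_{k+1})/d_1^k$. The sequence $\{w_k\}$ is nonincreasing. The quotient
$$w_k/d_1^k=255\rho_j^n/(X_{j+1}-X_j)_1$$
is constant within a stage and is divided by more than 2 at each change of stage. Hence both functions are convex and Lipschitz, and they decrease to 0.

With $\varphi$ as in (4), set
$$\Phi(x)=\varphi(x)+\chi(x_1),\qquad \Psi(x)=\varphi(x)+\tilde\chi(x_1).$$
These functions are convex and Lipschitz. By (d), they are nondecreasing in $x_2,\dots,x_n$. Since $\varphi(x^k)=1$,
$$\Phi(x^k)-\Psi(x^k)=\Psi(x^k)-\Phi(x^{k+1})=w_{k+1}. \tag{8}$$

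If $k+1$ is in stage $j$, then $g_j\in\partial\varphi(x^k)$ and $\|g_j\|\le C\sqrt{w_{k+1}}$ by (c). The right derivatives of $\chi$ and $\tilde\chi$ at $x_1^k$ are $O(1/R_j)$, hence also $O(\sqrt{w_{k+1}})$. We can thus fix $\tau>0$ such that, for every $k\ge0$, each of $\Phi$ and $\Psi$ has a subgradient $v$ at $x^k$ with
$$\tau\|v\|^2\le w_{k+1}. \tag{9}$$
Define
$$F(x,x')=\max\{\Phi(x),\Psi(x')\},\qquad f(x,x')=F_\tau(x,x')+\psi(x)+\psi(x').$$
The function $f$ is convex, and its gradient is bounded and Lipschitz.

(iv) *Sweep $k$ for $f$ leads from $(x^{k-1},x^{k-1})$ to $(x^k,x^k)$.* Consider a block of the first group that contains selected coordinates. The point proposed after its update is $(\hat x,x^{k-1})$, where $\hat x$ agrees with $x^k$ up to and including this block, and with $x^{k-1}$ afterward. We have $\hat x_1=x_1^k$, and $\hat x\le x^k$ coordinatewise. Therefore, by (8),
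$$\Phi(\hat x)\le\Phi(x^k)=\Psi(x^{k-1})-w_k .$$
Lemma 2.2 and (9) give $\nabla_xF_\tau(\hat x,x^{k-1})=0$. By (7), each selected coordinate $i$ of the block then satisfies
$$(\partial f/\partial x_i)(\hat x,x^{k-1})+c_kd_i^k=0 .$$
This is the optimality condition of the convex subproblem.

For a block of the second group, the proposed point is $(x^k,\hat x)$, with $\hat x$ of the same form. Now
$$\Psi(\hat x)\le\Psi(x^k)=\Phi(x^k)-w_{k+1},$$
and the argument applies with the two functions interchanged.

(v) *The values.* By (9) and the subgradient inequality,
$$f(x^k,x^k)\ge\Psi_\tau(x^k)\ge\Psi(x^k)-w_{k+1}/2\ge1 .$$
Since the method is monotone, $f\ge1$ at all intermediate points as well.

On the other hand, let $x=t(2\sqrt n,1,\dots,1)$ with $t>0$. By (d), $\varphi(x)=0$, so $f(x,x)\to0$ as $t\to+\infty$.

Finally, let $\Theta$ be a convex function with Lipschitz derivative such that $\Theta=0$ on $]-\infty,1/4]$ and $\Theta'=1$ on $[1/2,+\infty[$. Then $h=\Theta\circ f$ is convex and attains its minimum 0. Its gradient is Lipschitz, because $\nabla f$ is bounded and Lipschitz. At every point visited in (iv), $\nabla h=\nabla f$ and $h\ge1/2$. The same sequence is therefore generated for $h$. □

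**4.3. The Criterion and Its Consequences.** Theorems 4.1 and 4.2 together give the main result.

**Theorem 4.3.** Let $m=2$ and $n=\min\{n_1,n_2\}\ge2$, and let the weights be nonincreasing. The following statements are equivalent:

(a) $\sum_kc_k^{\,n/(2n+4)}/k=+\infty$;

(b) for every $h$ satisfying (H), every sequence generated by Algorithm 2.1 is minimizing;

(c) the same holds for every convex $h$ that has a Lipschitz gradient and attains its minimum.

Since $\theta_n$ increases to $1/2$, we also obtain a criterion that does not involve the dimension.

**Corollary 4.1.** For nonincreasing weights, Algorithm 2.1 is minimizing under (H), in every dimension and for every partition, if and only if
$$\sum_kc_k^\theta/k=+\infty\qquad\text{for all }\theta\in\,]0,1/2[ .$$
The criterion is the same if only scalar blocks are allowed.

**Proof.** Sufficiency follows from Theorem 4.1. If the series converges for some $\theta<1/2$, then (S$_n$) fails for large $n$. Theorem 4.2 then applies to $2n$ scalar blocks. □

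We now return to the problem of Han and Lou (Ref. 18) studied in Ref. 1. Let $q$ be closed, proper, and strongly convex on $\mathbb R^d$. Let $C_1,\dots,C_m$ be closed convex sets whose intersection meets $\operatorname{dom}q$, and let $x^*$ minimize $q$ on this intersection. With $\delta^*(\cdot\mid C_i)$ denoting the support function, the dual functional is
$$g(y)=q^*\Big(\sum_iy_i\Big)+\sum_i\delta^*(-y_i\mid C_i).$$
No relative interior condition is imposed.

**Corollary 4.2.** Apply Algorithm 2.1 to $g$, with weights satisfying (S$_{(m-1)d}$). Then $x^k=\nabla q^*(\sum_iy_i^k)$ converges to $x^*$.

**Proof.** Since $\nabla q^*$ is Lipschitz, $g$ satisfies (H). The function
$$W(w)=\inf\{q(x):x+w_i\in C_i\text{ for all }i\}$$
is proper and convex. It is closed because $q$ has compact level sets. As $W^*(-y)=g(y)$, we have $\inf g=-W(0)=-q(x^*)$.

Write $\bar y^k=\sum_iy_i^k$, and let $\rho>0$ be such that $q-(\rho/2)\|\cdot\|^2$ is convex. Then
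$$g(y^k)+q(x^*)\ge q^*(\bar y^k)-\langle\bar y^k,x^*\rangle+q(x^*)\ge(\rho/2)\|x^k-x^*\|^2 .$$
The left side tends to zero by Theorem 4.1. □

**Remark 4.1.** Constant positive weights satisfy every (S$_n$). Thus, under (H), the assumption $h\in\mathscr F_1$ in Theorem 4.1 of Ref. 1 can be deleted. This special case also follows from (1), (2), and the summation argument of Boyle and Dykstra (Ref. 9). The packing inequality is what yields the exact threshold.

**Remark 4.2.** For a fixed partition with $m\ge3$, the exponents in Theorems 4.1 and 4.2 may differ. For $N\ge4$ scalar blocks, they are $\theta_{N-1}$ and $\theta_{\lfloor N/2\rfloor}$. We have not determined the exact criterion for such a fixed partition.

## 5. The Classical Gauss–Seidel Method

Theorem 4.2 includes zero weights, but its subproblems may then have several solutions, and it requires $N\ge4$. The next result has neither restriction.

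**Theorem 5.1.** Let $c_k=0$ for all $k$.

(a) If $m=2$ and one block is scalar, then under (H) every generated sequence is minimizing.

(b) For every other partition with $m\ge2$, there exist a convex function with Lipschitz gradient that attains its minimum, and a starting point, such that each subproblem encountered has a unique solution and the generated sequence is not minimizing.

**Proof.**

(i) For (a), apply Lemma 2.1 with $p$ chosen so that the other block is scalar. Then $u_p^k=0$. Denote by $v_k$ and $t_k$ the scalar blocks of $u^k$ and $z^k$. If the sequence is not minimizing, (1) and (2) give $v_k\to0$ and $v_kt_k\ge\eta$, so $|t_k|\to+\infty$. Choose $k<l$ such that $t_k$ and $t_l$ have the same sign and $|t_l|>|t_k|$. Then $v_kt_l>v_kt_k$, contrary to (2).

(ii) For (b), it suffices to treat $\mathbb R\times\mathbb R\times\mathbb R$ and $\mathbb R^2\times\mathbb R^2$. Any remaining coordinates can be started at zero, with their squares added to the function.

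Set $s_k=k(k-1)/2$ and $\ell_k(a,b)=2(b-a)/k-(a+b)/k^2$. Then
$$\ell_k(s_l,s_{l+1})=1-(l-k)^2/k^2 . \tag{10}$$
For $k\ge7$, define a point $P_k$ and a linear form $G_k$ as follows, reading block numbers modulo $m$.

- In $\mathbb R^3$, the coordinates $k,k+1,k+2$ of $P_k$ are $s_k,s_{k+1},s_{k+2}$. The form $G_k$ is $\ell_k$ applied to coordinates $k,k+1$.
- In $\mathbb R^2\times\mathbb R^2$, the blocks $k,k+1$ of $P_k$ are $(s_k,s_{k+1})$ and $(s_{k+1},s_{k+2})$. The form $G_k$ is $\ell_k$ applied to block $k$.

In both cases, $P_k$ and $P_{k+1}$ differ only in block $k$, and $G_{k+1}$ vanishes on that block. Identifying $G_k$ with a vector, we have $\|G_k\|\le3/k$.

(iii) Set $A_k(y)=\langle G_k,y\rangle+1/k$ and $\Gamma_{kl}=A_l(P_l)-A_k(P_l)$. By (10),
$$\langle G_k,P_l\rangle=1-r^2/k^2,$$
where $r=l-k$ if $l\equiv k$, and $r=l+1-k$ if $l+1\equiv k \pmod m$. The only other case is $m=3$ and $l\equiv k+1$, where
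$$\langle G_k,P_l\rangle=\ell_k(s_{l+2},s_l)\le-l^2/k^2 .$$
When $k<l$, we have $r\ge\max\{2,l-k\}$ and $1/k-1/l\le(l-k)/k^2$. It follows that
$$\Gamma_{kl}\ge(l-k)^2/(2k^2)\quad(k<l),\qquad \Gamma_{kl}\ge1/l-1/k\ge1/(2l^2)\quad(k>l). \tag{11}$$

Let $\tau=1/72$ and $Q_l=P_l-\tau G_l$. Since $|\langle G_l-G_k,G_l\rangle|\le18/\min\{k,l\}^2$, the bounds (11) give
$$A_l(Q_l)-A_k(Q_l)\ge\Gamma_{kl}/2\qquad(k\ne l).$$
Also, $\|Q_l\|=O(l^2)$. By (11), we can therefore choose $\varepsilon_k\in\,]0,1]$ such that $\varepsilon_k\|Q_k\|\le1/4$ and $\varepsilon_k\|Q_l-Q_k\|\le\Gamma_{kl}/2$ for all $l\ne k$.

(iv) Define
$$F(y)=\max\Big\{1/2,\ \sup_{k\ge7}\big(A_k(y)+\varepsilon_k\|y-Q_k\|\big)\Big\},\qquad h=F_\tau .$$
The function $F$ is finite and convex, with $F(0)=1/2$ and $F(Q_l)=A_l(Q_l)$. Thus $h$ has a Lipschitz gradient and $h(0)=\min h=1/2$. For all $y$ and $w$,
$$F(w)+\frac{\|w-y\|^2}{2\tau}\ge A_l(y)-\frac\tau2\|G_l\|^2+\frac{\|w-y+\tau G_l\|^2}{2\tau}+\varepsilon_l\|w-Q_l\| .$$
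Hence $h(y)\ge A_l(y)-(\tau/2)\|G_l\|^2$, with equality exactly when $y=P_l$.

Since $A_{k+1}$ does not depend on block $k$, minimizing $h$ over that block from $P_k$ has the unique solution $P_{k+1}$. As $7\equiv1\pmod m$, the method started at $P_7$ visits $P_8,P_9,\dots$ in succession. At each of these points,
$$h(P_l)=1+1/l-(\tau/2)\|G_l\|^2>1>\min h. \qquad\square$$
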